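# A short proof of the formula for the greatest bounded mixed-integer solution to dual network inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butkovič gave a max-algebraic formula that decides whether a system $x_i-x_j\ge b_{ij}$, with integer $b_{ij}$ and no positive cycle, has a mixed-integer solution within given bounds, and yields the greatest such solution. We give a short self-contained proof. The iterative rounding procedure of the original argument is replaced by one comparison with the integer part of the greatest real solution below the upper bound.

*Keywords:* Dual network inequalities; Max-algebra; Mixed-integer solution

## 1. Introduction

Let $N=\{1,\dots,n\}$ and $B=(b_{ij})\in\mathbb R^{n\times n}$. Following Butkovič [3], we call

$$x_i-x_j\ge b_{ij}\qquad(i,j\in N)\tag{1}$$

a *system of dual network inequalities* (SDNI). For given $l,u\in\mathbb R^n$ and $J\subseteq N$, its *bounded mixed-integer* version (BMISDNI) asks for a solution to (1) such that

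$$l\le x\le u,\qquad x_j\in\mathbb Z\quad(j\in J).$$

The main result of [3] (Theorem 4.2 there; see also [4, Chapter 2]) solves BMISDNI by an explicit formula when $B$ is integer and has no positive cycle. Our purpose is to prove this result more simply. It appears below, with the same hypotheses and conclusions, as Theorem 3.1.

The essential point is that the vector given by the formula is integer on $J$. In [3] this is obtained by rounding selected coefficients of a max-linear combination in rounds, checking that no round spoils the earlier ones, proving termination, and passing from the resulting vector to the required one by residuation. That argument also relies on a cited description of all solutions to (1) by generators. We instead place the vector between two others that agree, and are integer, on $J$. The proof needs one lemma, which we derive from the definitions.

Both ingredients are known. The lemma is a standard fact about heaviest paths and residuation [1,2], and it overlaps with [3, Corollary 2.2]. That rounding down preserves difference inequalities with integer constants is familiar from the digitization of timed systems [6] and from discrete convex analysis [8]. What we contribute is their combination into a proof of Butkovič's formula, for which we know no earlier proof other than his.

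For related work on algorithms, see Leiserson and Saxe [7], who solved the mixed-integer feasibility problem for (1) with real data in polynomial time, and Zambelli [9], who gave a strongly polynomial algorithm for optimizing a linear function over the mixed-integer solutions with rational data. Neither result is used here. In a closing note we apply our lemma to real matrices.

## 2. The greatest solution to SDNI below a given vector

We write $\mathrm{Sol}(B)$ for the set of solutions $x\in\mathbb R^n$ to (1). Inequalities between vectors and the integer part $\lfloor x\rfloor$ are taken componentwise. For a real square matrix $A=(a_{ij})$ let $A^\sharp=(-a_{ji})$ and

$$(A\otimes x)_i=\max_k\,(a_{ik}+x_k),\qquad (A\otimes' x)_i=\min_k\,(a_{ik}+x_k).$$

Let $D_B$ be the complete digraph on $N$, with loops, in which the arc $(i,j)$ has weight $b_{ij}$. Paths may repeat nodes, and a path with no arcs has weight $0$. The greatest mean arc weight of a cycle is denoted by $\lambda(B)$, so $\lambda(B)\le0$ says that no cycle has positive weight. This condition is necessary for $\mathrm{Sol}(B)\ne\emptyset$, as is seen by adding the inequalities (1) around a cycle.

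The matrix $B^*$, written $I\oplus B\oplus\dots\oplus B^n$ in max-algebra, has as its $(i,j)$ entry the greatest weight of a path from $i$ to $j$ with at most $n$ arcs. Suppose that $\lambda(B)\le0$ and put $A=B^*$. Removing a cycle from a path does not lower its weight, so $a_{ij}$ is the greatest weight of *any* path from $i$ to $j$. In particular,

$$a_{ii}=0,\qquad a_{ki}+b_{ij}\le a_{kj}\qquad(i,j,k\in N).\tag{2}$$

Adding the inequalities (1) along a heaviest path from $k$ to $i$ gives

$$x_k-x_i\ge a_{ki}\qquad(x\in\mathrm{Sol}(B);\ i,k\in N).\tag{3}$$

For $v\in\mathbb R^n$ we set

$$P(v)=A\otimes(A^\sharp\otimes' v).$$

**Lemma 2.1.** *Let $B\in\mathbb R^{n\times n}$, $\lambda(B)\le0$, $A=B^*$ and $v\in\mathbb R^n$. Then $P(v)=A^\sharp\otimes' v$, and this is the greatest $x\in\mathrm{Sol}(B)$ with $x\le v$.*

**Proof.** Let $p=A^\sharp\otimes' v$, that is, $p_i=\min_k(v_k-a_{ki})$. The term $k=i$ shows that $p\le v$. By (2),

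$$p_i\ge\min_k\,(v_k-a_{kj}+b_{ij})=p_j+b_{ij},$$

so $p\in\mathrm{Sol}(B)$. If $x\in\mathrm{Sol}(B)$ and $x\le v$, then (3) gives $x_i\le v_k-a_{ki}$ for all $i,k$, so $x\le p$. Finally, (3) applied to $p$ reads $a_{ki}+p_i\le p_k$, with equality for $i=k$. Hence $P(v)=A\otimes p=p$. ∎

## 3. BMISDNI with an integer matrix

We can now prove Butkovič's theorem. The vector called $b$ in [3] is called $c$ here, to distinguish its components from the entries of $B$.

**Theorem 3.1** ([3, Theorem 4.2]). *Let $B\in\mathbb Z^{n\times n}$, $\lambda(B)\le0$, $A=B^*$, $l,u\in\mathbb R^n$ and $J\subseteq N$. Put*

$$c=A\otimes(A^\sharp\otimes' u),\qquad
\tilde c_j=\begin{cases}\lfloor c_j\rfloor&(j\in J),\\ c_j&(j\notin J),\end{cases}\qquad
\hat x=A\otimes(A^\sharp\otimes'\tilde c).$$

*Then BMISDNI is solvable if and only if $l\le\hat x$, and in that case $\hat x$ is its greatest solution.*

**Proof.** We have $c=P(u)$ and $\hat x=P(\tilde c)$. By Lemma 2.1, both lie in $\mathrm{Sol}(B)$ and $\hat x\le\tilde c\le c\le u$.

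As $b_{ij}$ is an integer, $c_i\ge b_{ij}+c_j$ implies $\lfloor c_i\rfloor\ge b_{ij}+\lfloor c_j\rfloor$. Thus $\lfloor c\rfloor$ is an element of $\mathrm{Sol}(B)$ below $\tilde c$. Since $\hat x$ is the greatest such element,

$$\lfloor c\rfloor\le\hat x\le\tilde c.\tag{4}$$

The outer vectors agree on $J$, so $\hat x_j=\lfloor c_j\rfloor\in\mathbb Z$ for $j\in J$. Hence $\hat x$ solves BMISDNI whenever $l\le\hat x$.

Conversely, let $y$ solve BMISDNI. Then $y\le c$ by Lemma 2.1, so $y\le\tilde c$ because $y$ is integer on $J$. By Lemma 2.1 again, $l\le y\le\hat x$. ∎

**Remark 3.1.** Lemma 2.1 also shortens the formula: $c=A^\sharp\otimes' u$ and $\hat x=A^\sharp\otimes'\tilde c$. So two matrix–vector products suffice once $B^*$ is known, instead of four.

**Remark 3.2.** The rounding procedure in [3] serves to prove Theorem 4.1 of that paper: if $A$ is any integer square matrix and $A\otimes x=c$, then $A\otimes\tilde x$ lies below $\tilde c$ and agrees with it on $J$ for some $\tilde x$. We did not need this statement, but it follows in the same way. Take $\tilde x=\lfloor x\rfloor$; then $A\otimes\tilde x=\lfloor A\otimes x\rfloor=\lfloor c\rfloor$.

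**Example 3.1.** Let

$$B=\begin{pmatrix}0&1&-2\\-2&0&-3\\-1&0&0\end{pmatrix},\qquad u=(3.5,\,4,\,2.7)^T,\qquad J=\{1\}.$$

Here $\lambda(B)=0$, $B^*=B$ and $c=(3.5,\,2.5,\,2.7)^T$. The three vectors in (4) are

$$\lfloor c\rfloor=(3,\,2,\,2)^T,\qquad \hat x=(3,\,2,\,2.7)^T,\qquad \tilde c=(3,\,2.5,\,2.7)^T.$$

The first satisfies (1) but is smaller than necessary, and the last violates $x_1-x_2\ge1$. BMISDNI is solvable exactly when $l\le(3,\,2,\,2.7)^T$.

## 4. A note on real matrices

Theorem 3.1 fails without the integrality of $B$. For the system $x_1-x_2=\tfrac12$ with $J=\{1,2\}$, $l=(0,0)^T$ and $u=(1,1)^T$, the formula gives $\hat x=(\tfrac12,0)^T\ge l$, although there is no integer solution.

For real $B$, [3] gives a pseudopolynomial algorithm. One further application of Lemma 2.1 replaces it by a formula. The lemma is applied to a rounded-up matrix, the usual device when all variables are integer (see [5] for its use in max-algebra). We write $x_J$ for the restriction of $x$ to $J$. The case $J=\emptyset$ is covered by Lemma 2.1 itself.

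**Theorem 4.1.** *Let $B\in\mathbb R^{n\times n}$, $\lambda(B)\le0$, $A=B^*$, $l,u\in\mathbb R^n$ and $\emptyset\ne J\subseteq N$. Put $c=P(u)$ and $M=(\lceil a_{ij}\rceil)_{i,j\in J}$.*

1. *If $\lambda(M)>0$, then BMISDNI has no solution.*
2. *If $\lambda(M)\le0$, define $v\in\mathbb R^n$ by $v_J=(M^*)^\sharp\otimes'\lfloor c_J\rfloor$ and $v_j=c_j$ for $j\notin J$. Then BMISDNI is solvable if and only if $l\le P(v)$, and in that case $P(v)$ is its greatest solution.*

**Proof.** Let $y$ solve BMISDNI. Since $y_J$ is integer, (3) gives $y_J\in\mathrm{Sol}(M)$. Hence $\lambda(M)\le0$, which proves part 1. Moreover $y\le c$, so $y_J\le\lfloor c_J\rfloor$, and Lemma 2.1 for $M$ gives $y_J\le v_J$. Thus $y\le v$, and Lemma 2.1 for $B$ gives $l\le y\le P(v)$.

Conversely, let $\lambda(M)\le0$. The vector $v_J$ is integer, and by Lemma 2.1 it lies in $\mathrm{Sol}(M)$ and below $c_J$. Hence $P(v)\le v\le c\le u$. For $j\in J$ we have

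$$v_k-a_{kj}\ge v_k-\lceil a_{kj}\rceil\ge v_j\quad(k\in J),\qquad
v_k-a_{kj}=c_k-a_{kj}\ge c_j\ge v_j\quad(k\notin J),$$

where the second chain uses (3) for $c$. Therefore $P(v)_j=\min_k(v_k-a_{kj})\ge v_j$, and so $P(v)_j=v_j\in\mathbb Z$. Since $P(v)\in\mathrm{Sol}(B)$, it solves BMISDNI whenever $l\le P(v)$. ∎

The Floyd–Warshall algorithm, run on $B$ and then on $M$, detects positive cycles and otherwise returns $B^*$ and $M^*$. The formula therefore takes $O(n^3)$ additions, subtractions, comparisons and roundings. Polynomial solvability for real data is not new and is due to Leiserson and Saxe [7].
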